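# The Limits of Score-Space Alignment: Optimal Reweighting from CDF Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi et al. [2026] correct joint shift in federated conformal prediction by reweighting each client toward the global score distribution. Their weights are computed from sketches with uniform CDF error $\varepsilon$, and their coverage bound contains the term $\sqrt\varepsilon$. We determine the best accuracy of any such reweighting, in the worst case over sketch errors and confidence levels. Suppose only that the $\chi^2$-divergence of the target from the client is at most $M$. For one score and $\varepsilon\le M\le1/\varepsilon$, the minimax error is $\Theta(\sqrt{M\varepsilon})$. For fixed $M$, nonnegative weights that serve a fixed number $d$ of jointly sketched scores have minimax error $\Theta(\varepsilon^{1/(d+1)})$. When $d$ is unrestricted, the error is $\Theta(1/\log^2(1/\varepsilon))$. Nonnegativity alone causes this deterioration: signed weights attain $\sqrt{M\varepsilon}$ in every dimension. For one score with $\beta$-Hölder densities bounded above and below, $0\le\beta\le1$, the rate is $\Theta(\varepsilon^{(1+\beta)/2})$. One bandwidth-free convex program attains all these rates. The lower bounds concern reweighting, and do not apply to methods that read a threshold directly from the global sketch.

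## 1 INTRODUCTION

Conformal prediction (CP) builds prediction sets from a quantile of calibration scores. In federated learning (FL), each client's scores follow their own distribution, and only summaries leave the client. Importance weighting is the usual correction for such a mismatch [Tibshirani et al., 2019, Plassier et al., 2023, 2024].

Shi et al. [2026] propose to reweight in score space. Their method, FCPJS, takes finite differences of a local and a global CDF sketch and uses the ratio as a weight. Their Theorem 1 bounds the coverage error by $O(\sqrt\varepsilon+\sqrt{\log(1/\delta)/n})$, where $\varepsilon$ is the sketch error and $n$ is the calibration size. The statement assumes densities bounded below and weights with a finite second moment. The proof also assumes Lipschitz densities.

The square root in that proof comes from numerical differentiation, so it could be an artifact of the estimator. It is also unclear whether smoothness is needed, or how much is gained by working in one dimension. We therefore ask: *how accurately can any weights computed from CDF sketches align a client with its target?*

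We answer this with lower bounds and a matching rule, **Certified Sketch Alignment (CSA)**. CSA does not estimate the density ratio. It minimizes the imbalance visible in the sketches plus a bound on the imbalance that sketch errors could hide.

**Contributions.**

- For one score, we prove that $\sqrt\varepsilon$ is the optimal rate under a second-moment bound, and that bounding the densities above and below does not improve it. CSA attains it without density assumptions, whereas finite differences can be inconsistent.
- Under the Lipschitz assumption used by Shi et al. [2026], we improve $\sqrt\varepsilon$ to $\varepsilon$. We also find the optimal exponent for each Hölder class in between.
- Under a fixed second-moment bound, we determine the cost of nonnegative weights for several scores. The rate is $\varepsilon^{1/(d+1)}$ in fixed dimension and $\log^{-2}(1/\varepsilon)$ in unrestricted dimension, against $\sqrt\varepsilon$ for signed weights.

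## 2 RELATED WORK

**Weighted CP.** With known weights, recent work identifies the role of the second moment in the sampling error [Pournaderi, 2026a, Isaev et al., 2026]. With estimated weights, the standard guarantee charges their $L^1$ error [Lei and Candès, 2021], and Choi [2026b] gives a bound of this type under joint shift. Such bounds cannot vanish uniformly in our setting (Remark 1). Choi [2026a] bounds the coverage loss by the mismatch of score CDFs, which is the quantity whose optimal size we determine. Pournaderi [2026b] studies a different kind of sketch, which compresses covariates.

**CP in FL.** Lu et al. [2023] and Wen et al. [2026] calibrate directly on merged sketches and pay a term linear in the sketch error. For a mixture with sample-size proportions, the unweighted pooled quantile loses at most $1/n$ in marginal coverage [Bhattacharyya and Barber, 2024]. Pooled coverage alone therefore needs no score-dependent weights. Our subject is the stronger goal behind FCPJS, that each reweighted client should represent the target.

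**Balancing and approximation.** Choosing weights by approximate balance, and its duality with $\ell_1$ penalties, are established ideas [Dudík et al., 2007, Zubizarreta, 2015]. In one dimension they are related to taut strings [Mammen and van de Geer, 1997]. Our Lemma 2 is an energy-increment argument in the style of Frieze and Kannan [1999]. Polynomials in an algebra norm are used to handle positivity in transference theorems [Gowers, 2010]. The squared logarithm comes from the Chebyshev phenomenon behind approximate inclusion–exclusion [Linial and Nisan, 1990], and our lower bound for it uses the dual polynomial of Špalek [2008]. To our knowledge, the minimax rates below are new.

## 3 PROBLEM SETUP

**Notations.** An *orthant* in $\mathbb R^d$ is a product of sets of the form $(-\infty,v]$, $(-\infty,v)$ or $\mathbb R$. For a finite signed measure $\mu$, let $\|\mu\|=\sup_O|\mu(O)|$, the supremum over orthants. This equals the uniform norm of its CDF. We write $\mu(g)=\int g\,d\mu$, and $g\mu$ for the measure with density $g$ with respect to $\mu$.

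**Sketches.** Let $P$ be the law of a client's vector of $d$ scores, and let $Q$ be the target law. Put $\omega=dQ/dP$ and $\chi^2(Q\|P)=P(\omega^2)-1$. The sketches are arbitrary probability measures satisfying
$$\|\widetilde P-P\|\le\varepsilon,\qquad\|\widetilde Q-Q\|\le\varepsilon.\tag{1}$$
For $d=1$, this is the sketch assumption of Shi et al. [2026]. A *rule* maps $(\widetilde P,\widetilde Q,\varepsilon)$ to a weight function $w$. The reweighted law is $P_w=wP/P(w)$.

**Coverage error.** Define
$$\operatorname{err}(w;P,Q)=1\wedge\max_{j\le d}\sup_v\big|P_w(x_j\le v)-Q(x_j\le v)\big|,$$
with value 1 if $P_w$ is undefined. Suppose $w\ge0$ and $Q$ has continuous marginals. Then this is exactly the largest gap, over scores and levels $\alpha$, between $1-\alpha$ and the target coverage of the weighted $(1-\alpha)$-quantile (Appendix A).

Let $R_d^+(\varepsilon,M)$ be the infimum, over nonnegative rules, of the largest error over all laws with $\chi^2(Q\|P)\le M$ and all sketches satisfying (1). Define $R_d^\pm(\varepsilon,M)$ in the same way, allowing signed weights.

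**Federated CP.** Client $k\in[K]$ has $n_k$ scores from $P^k$, and all $n=\sum_kn_k$ scores are independent. The target is $Q=\sum_k\pi_kP^k$, where $\pi_k=n_k/n$. Given nonnegative weights $w_k$, the *client error* is $\max_k\operatorname{err}(w_k;P^k,Q)$. The *pooled error* is the error of the normalized measure $\sum_k\pi_kw_kP^k$, whose quantile FCPJS estimates. By convexity, the pooled error is at most the client error.

## 4 OPTIMAL ALIGNMENT FROM SKETCHES

We begin with an example on which finite differences fail. We then define CSA and state the matching bounds.

### 4.1 MOTIVATION

The estimator analyzed by Shi et al. [2026] uses the sketched CDFs $\widetilde F$ and $\widetilde F^k$ through
$$w_k(v)=\frac{\widetilde F(v+h)-\widetilde F(v-h)}{\widetilde F^k(v+h)-\widetilde F^k(v-h)},\qquad h=\sqrt\varepsilon.\tag{2}$$

**Proposition 1** (Inconsistency of Finite Differences)**.** *Fix $0<\alpha\le1/4$. There is a sequence of federations of two equal clients, with densities in $[1/2,3/2]$ on $[0,1]$ and sketch errors $\varepsilon\to0$, on which the pooled population quantile under (2) has miscoverage at least $1.01\alpha$.*

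**Remark 1.** *A uniform guarantee for FCPJS thus needs the smoothness used in its proof. Better ratio estimation cannot replace that assumption. The densities $1$ and $1+\frac12\sin(2\pi Nv)$ admit the same sketch for integers $N\ge1/\varepsilon$, although their ratios to a uniform target are a constant apart in $L^1$.*

### 4.2 METHOD

Let $\mathcal W$ be the space of finite linear combinations of orthant indicators, with the variation norm
$$\|w\|_A=\inf\Big\{\sum_i|a_i|:\ w=\sum_ia_i\mathbf 1_{O_i}\Big\}.$$
Orthants are closed under intersection. Therefore
$$\sup|w|\le\|w\|_A,\qquad\|ww'\|_A\le\|w\|_A\|w'\|_A,\qquad\|w\mu\|\le\|w\|_A\|\mu\|.\tag{3}$$
The last bound is a Koksma–Hlawka inequality. It shows that sketch errors can move the weighted CDF by at most $\varepsilon\|w\|_A$, which is the penalty in Algorithm 1.

> **Algorithm 1** CSA: Certified Sketch Alignment
>
> **Input:** local sketch $\widetilde P$, global sketch $\widetilde Q$, accuracy $\varepsilon$
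>
> Define $\mathcal J(w)=\|w\widetilde P-\widetilde Q\|+\varepsilon\|w\|_A$
>
> Find a nonnegative $\widehat w\in\mathcal W$ that minimizes $\mathcal J$ among nonnegative functions, to within $\varepsilon$
>
> **Output:** weight function $\widehat w$

*Signed CSA* drops the nonnegativity constraint. Neither version needs to know $M$ or any smoothness parameter. For finitely supported sketches, it suffices to use orthants on the grid generated by the atoms, and the problem is a linear program.

### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Minimax Alignment Error)**.**

*(a) One score, or signed weights. If $0<\varepsilon\le M\le1/\varepsilon$, then for every $d$, both $R_1^+(\varepsilon,M)$ and $R_d^\pm(\varepsilon,M)$ lie in*
$$\big[\tfrac1{96}\sqrt{M\varepsilon},\ 32\sqrt{M\varepsilon}\,\big].$$

*(b) Fixed dimension. For fixed $d\ge1$ and $M>0$, as $\varepsilon\to0$,*
$$R_d^+(\varepsilon,M)=\Theta\big(\varepsilon^{1/(d+1)}\big).$$

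*(c) Unrestricted dimension. For fixed $M>0$, as $\varepsilon\to0$,*
$$\sup_dR_d^+(\varepsilon,M)=\Theta\big(\log^{-2}(1/\varepsilon)\big).$$
*The lower bound holds with $d=2\lceil\log_2(1/\varepsilon)\rceil^2+1$.*

*CSA attains the upper bounds for nonnegative weights, and signed CSA attains the one for signed weights.*

**Remark 2.** *To reach error $\eta$ in every dimension, signed weights need sketch accuracy of order $\eta^2$, while nonnegative weights need $\exp(-\Theta(\eta^{-1/2}))$. Conformal weights are nonnegative, so this quantifies the benefit of reducing to one score before reweighting. The upper bounds control the whole joint CDF, and the lower bounds use only its marginals.*

The next result uses the federated model of Shi et al. [2026], including its density lower bound. For $\beta\in[0,1]$, let $\mathcal F_\beta(c_0,c_1,L)$ be the class of one-score federations on $[0,1]$ whose densities satisfy
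$$0<c_0\le f^k\le c_1,\qquad|f^k(u)-f^k(v)|\le L|u-v|^\beta.$$

**Theorem 2** (Smoothness and Pooled Coverage)**.**

*(a) On $\mathcal F_\beta(c_0,c_1,L)$, CSA has client and pooled errors at most $C\varepsilon^{(1+\beta)/2}$, where $C$ depends only on $c_0,c_1,L$.*

*(b) Let $0<\varepsilon\le\eta\le1/640$. Consider federations of two equal clients in $\mathcal F_\beta(1/2,3/2,4)$, and any nonnegative rule, which may use all the sketches. If its client error is always at most $\eta$, then its worst-case pooled error is at least*
$$c\,\varepsilon\,\eta^{-(1-\beta)/(1+\beta)},$$
*where $c>0$ is absolute. Hence the minimax client error on this class is $\Theta(\varepsilon^{(1+\beta)/2})$.*

**Remark 3.** *At $\beta=1$, part (a) improves the sketch term of Shi et al. [2026] from $\sqrt\varepsilon$ to $\varepsilon$. At $\beta=0$, the hypotheses stated in their theorem hold, and every rule that aligns clients to $O(\sqrt\varepsilon)$ has pooled error $\Omega(\sqrt\varepsilon)$. Unit weights have zero pooled error, but they align no client that differs from the target.*

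We also recover their finite-sample rate with no density assumptions.

**Corollary 1** (Finite-Sample Coverage)**.** *Let $d=1$, let $Q$ be continuous, and suppose $\chi^2(Q\|P^k)\le M$ for all $k$. Let the sketches satisfy (1) and be independent of the calibration scores. Run CSA for each client with accuracy parameter $\varepsilon'=\varepsilon+\log(2/\delta)/n$, and let $\widehat q_\alpha$ be the pooled weighted empirical $(1-\alpha)$-quantile. With probability at least $1-\delta$,*
$$\sup_{\alpha\in(0,1)}\big|Q((-\infty,\widehat q_\alpha])-(1-\alpha)\big|\le C\sqrt{(1+M)\Big(\varepsilon+\frac{\log(2/\delta)}n\Big)},$$
*where $C$ is absolute. Independence is unnecessary if each local sketch is also within $\varepsilon$ of its client's empirical law.*

## 5 LIMITATIONS AND FUTURE WORK

Our lower bounds assume that the weights depend only on the sketches, that they serve all levels, and that the sketch errors are arbitrary subject to (1). Access to raw scores, a single prescribed level, or random sketch errors may allow better rates.

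The targets in the lower bounds of Theorem 1 vanish on part of the client's support. They become true federated mixtures when the client's share is small (Appendix B.2, Step 7). Only Theorem 2 treats two equal clients.

The linear program can be exponentially large in $d$. We have not determined the rate when $d$ grows more slowly than $\log^2(1/\varepsilon)$, and we report no experiments.

## 6 SUMMARY

Under a second-moment bound, the square-root sketch term of Shi et al. [2026] is optimal for aligning one score, and it is attainable without densities. Lipschitz densities bounded below remove the square root. For several scores, nonnegative weights have minimax error $\varepsilon^{1/(d+1)}$ in fixed dimension and $\log^{-2}(1/\varepsilon)$ in unrestricted dimension, while signed weights keep the one-score rate.

## A BACKGROUND DETAILS

**CDF error equals coverage error.** Let $F$ be a continuous CDF, let $G$ be any CDF, and put $q_u=\inf\{v:G(v)\ge u\}$. Since $G(q_u-)\le u\le G(q_u)$, we have $|F(q_u)-u|\le\sup|F-G|$.

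Conversely, if $G(v)>F(v)$, let $u\uparrow G(v)$, so that $q_u\le v$. If $G(v)<F(v)$, let $u\downarrow G(v)$, so that $q_u>v$. Together these give
$$\sup_{0<u<1}|F(q_u)-u|=\sup|F-G|.$$

## B TECHNICAL PROOFS

### B.1 PROOF OF PROPOSITION 1

Let $N$ be a large even integer, $s(v)=\sin(2\pi Nv)$, $h=1/(4N)$ and $\varepsilon=h^2$. Give the clients densities $1\pm\frac12s\mathbf 1_{[1/2,1]}$, so that $Q$ is uniform. On $[0,1]$, add $\pm\varepsilon\sin(\pi v)$ to their CDFs to obtain the local sketches. Their average, the global sketch, is exact.

Averaging $s$ over a window of length $2h$ multiplies it by $\lambda=2/\pi$. The weights are uniformly bounded, so the points within $h$ of $\{0,1/2,1\}$ carry mass $O(h)$. Elsewhere, up to $O(\varepsilon)$, the unnormalized pooled density is 1 on the lower half. On the upper half it is
$$\frac12\left[\frac{1+s/2}{1+\lambda s/2}+\frac{1-s/2}{1-\lambda s/2}\right]=1-\frac{\lambda(1-\lambda)s^2}{4-\lambda^2s^2}.$$
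Its mean over a period is $1-\kappa$, where $\kappa$ does not depend on $N$ and $0.028<\lambda(1-\lambda)/8\le\kappa<0.07$. As $N\to\infty$, the miscoverage tends to $\alpha(1-\kappa/2)/(1-\kappa)>1.014\alpha$. □

### B.2 PROOF OF THEOREM 1

We use three lemmas, which are proved in Appendix B.5.

**Lemma 1** (Oracle inequality)**.** *Let*
$$e=3\varepsilon+\inf_w\big\{\|wP-Q\|+2\varepsilon\|w\|_A\big\},$$
*where $w$ ranges over the class searched by the chosen version of CSA. Then $\varepsilon\|\widehat w\|_A\le e$. For every probability measure $P'$ with $\|P'-\widetilde P\|\le\varepsilon$,*
$$\|\widehat wP'-Q\|\le e,\qquad\operatorname{err}(\widehat w;P',Q)\le4e.$$

**Lemma 2** (Balancing through a link)**.** *Let $\Phi:[-B,B]\to\mathbb R$ have a Lipschitz derivative. Suppose that $P(\Phi(g))-Q(g)\ge\Phi(0)-D$ whenever $\sup|g|\le B$, and that $D<\eta B$. Then some $g\in\mathcal W$ satisfies*
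$$\|g\|_A\le D/\eta,\qquad\|\Phi'(g)P-Q\|\le2\eta.$$

**Lemma 3** (Two sources with one sketch)**.** *Let $\chi^2(Q\|P)\le M$, and let $H=\{x_1\le v\}$ have $Q(H)=\theta\in(0,1/2]$. Let $Z_1,\dots,Z_N$ be $Q$-null sets, each of the form $\{x_j\in I\}$ for an interval $I$. Suppose that $\phi$ vanishes outside $H$, equals 1 on $H\setminus\bigcup_lZ_l$, and satisfies*
$$P(\phi)=0,\qquad|\phi|\le\Lambda,\qquad\|\phi P\|\le2N\Lambda\varepsilon.$$
*Then $R_d^+(\varepsilon,M)\ge\theta/(32N\Lambda)$. If $\phi=\mathbf 1_H-2\sum_l\mathbf 1_{Z_l}$, the same bound holds for $R_d^\pm(\varepsilon,M)$.*

By Lemma 1, each upper bound requires only one weight function with small imbalance and small norm.

**Step 1: upper bound in (a).** Take $\Phi(x)=\frac12(1+x)^2$ for signed weights, and $\Phi(x)=\frac12(1+x)_+^2$ for nonnegative weights. Since $\omega\ge0$, both satisfy
$$\Phi(x)-\omega x\ge\tfrac12-\tfrac12(\omega-1)^2.$$
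Lemma 2 applies with $D=M/2$ and any sufficiently large $B$. In the signed case, $w=1+g$ has $\|w\|_A\le1+M/(2\eta)$.

For $d=1$, $\|g\|_A$ equals $|g(+\infty)|$ plus the total variation of $g$. Replacing $g$ by $\max(g,-1)$ increases neither term. So the same norm bound holds for $w=(1+g)_+$.

With $\eta=\sqrt{M\varepsilon/2}$, we obtain
$$e\le2\sqrt{2M\varepsilon}+5\varepsilon.\tag{4}$$
For $\varepsilon\le M$, this gives $4e\le32\sqrt{M\varepsilon}$.

**Step 2: upper bound in (b).** By Step 1, we may assume $d\ge2$. Let $Q_0$ be the restriction of $Q$ to $\{\omega\le1\}$. For $\ell\ge1$, let $Q_\ell$ be its restriction to $\{2^{\ell-1}<\omega\le2^\ell\}$. By Markov's inequality, $Q_\ell$ has mass $\theta_\ell\le2(1+M)2^{-\ell}$.

Put $\eta_\ell=\eta2^{-\ell/4}$. If $\theta_\ell\le\eta_\ell$, set $w_\ell=0$. This covers all but finitely many $\ell$.

Otherwise, cut each axis at marginal quantiles of $Q_\ell$ into at most $3\theta_\ell/\eta_\ell$ pieces. Each piece is a single point or an open interval of marginal mass at most $\eta_\ell$. On each product cell $E$, set $w_\ell=Q_\ell(E)/P(E)\le2^\ell$, with $0/0=0$.

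The measures $w_\ell P$ and $Q_\ell$ give equal mass to every cell. The cells split by an orthant lie in at most $d$ slabs, each of mass at most $\eta_\ell$. Hence $\|w_\ell P-Q_\ell\|\le d\eta_\ell$. A cell indicator has norm at most $2^d$, so
$$\|w_\ell\|_A\le2^\ell(6\theta_\ell/\eta_\ell)^d\le\big(12(1+M)/\eta\big)^d\,2^{\ell(1-3d/4)}.$$
Both bounds are summable in $\ell$. Using $w=\sum_\ell w_\ell$ gives $e=O(\eta+\varepsilon\eta^{-d}+\varepsilon)$. Take $\eta=\varepsilon^{1/(d+1)}$.

**Step 3: upper bound in (c).** We use a nonnegative polynomial link whose degree is only of order $\sqrt B$. Let $r\ge2$ and $B=r^2-1$. With $U_j$ the Chebyshev polynomials of the second kind, define
$$p(x)=\left(\frac{U_{r-1}(1+x/B)}r\right)^4,\qquad\Phi(x)=\int_{-B}^xp(t)\,dt.$$

For $y\in[0,1)$, the formula $U_{r-1}(\cos t)=\sin(rt)/\sin t$ gives $|U_{r-1}(y)|\le\min\{r,(1-y)^{-1/2}\}$. Thus $p(x)\le\min\{1,x^{-2}\}$ on $[-B,0)$, and $\Phi(0)\le2$.

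On $[1,\infty)$, $U_{r-1}$ is convex. At 1 it has value $r$ and derivative $r(r^2-1)/3$. Thus $p(x)\ge(1+x/3)^4\ge4x/3$ for $x\ge0$. It follows that
$$\Phi(x)\ge\tfrac23x_+^2,\qquad\Phi(x)-\omega x\ge-\tfrac38\omega^2\qquad(|x|\le B).$$

Lemma 2 therefore applies with $D=3+M$ and $\eta=2D/B$. It gives a nonnegative $w=p(g)$ with imbalance at most $4D/B$ and $\|1+g/B\|_A\le2$.

By (3) and the recurrence $U_{j+1}(y)=2yU_j(y)-U_{j-1}(y)$, we have $\|U_j(1+g/B)\|_A\le5^j$. Hence $\|w\|_A\le5^{4r}$, and
$$e\le\frac{4(3+M)}{r^2-1}+2\cdot5^{4r}\varepsilon+3\varepsilon.$$
Take $r=\lfloor\frac18\log_5(1/\varepsilon)\rfloor$. The last two terms are then $O(\sqrt\varepsilon)$, and no constant depends on $d$.

**Step 4: lower bound in (a).** Let $P$ be uniform on $[0,1]$. Put
$$\theta=\tfrac12\min\{1,M\},\qquad a=2\theta^2/M\le\theta,\qquad N=\lceil\theta/\sqrt{2M\varepsilon}\,\rceil.$$
Split $H=[0,a]$ into $2N$ equal intervals, on which $\phi$ is alternately $1$ and $-1$. The intervals where $\phi=-1$ are the sets $Z_l$. Let $Q$ spread mass $\theta$ uniformly on $\{\phi=1\}$, and mass $1-\theta$ uniformly on $(a,1]$. Then
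$$\chi^2(Q\|P)=\frac{2\theta^2}a+\frac{(1-\theta)^2}{1-a}-1\le M,\qquad\|\phi P\|=\frac a{2N}\le2N\varepsilon.$$
The range of $M$ implies $\theta/\sqrt{M\varepsilon}\ge1/2$, so $N\le3\theta/\sqrt{M\varepsilon}$. Lemma 3 with $\Lambda=1$ gives the bound $\sqrt{M\varepsilon}/96$, even for signed weights. For $d>1$, append independent uniform coordinates.

**Step 5: lower bound in (b).** Fix $\rho\in(0,1/2)$ with $(1-\rho)^{-d}\le1+M$. Let $J$ be the smallest even integer at least $\varepsilon^{-1/(d+1)}$.

Let $s$ have period $1/J$. It equals 1 on the first fraction $1-\rho$ of each period, and $-(1-\rho)/\rho$ on the remainder. Its integral over a period is zero, and $|\int_0^vs|\le1/J$ for all $v$.

Let $P$ be uniform on $[0,1]^d$, and let $Q$ be uniform on the set where $s(x_j)=1$ for all $j$. Then $\chi^2(Q\|P)=(1-\rho)^{-d}-1\le M$. Take
$$H=\{x_1\le1/2\},\qquad\phi=\mathbf 1_H\prod_{j=1}^ds(x_j),$$
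and let the $Z_l$ be the $N=dJ$ slabs on which one factor is negative.

Orthant integrals factorize, so $P(\phi)=0$ and $\|\phi P\|\le J^{-d}\le J\varepsilon$. Lemma 3 with $\theta=1/2$ and $\Lambda=\rho^{-d}$ gives
$$R_d^+(\varepsilon,M)\ge\frac{\rho^d}{64dJ}=\Omega(\varepsilon^{1/(d+1)}).$$

**Step 6: lower bound in (c).** Let $r=\lceil\log_2(1/\varepsilon)\rceil\ge2$ and $S=\{0,1,4,\dots,r^2\}\cup\{2\}$. Following Špalek [2008], define
$$\psi(t)\propto\prod_{u\in S\setminus\{t\}}(t-u)^{-1}\quad(t\in S),\qquad\sum_t|\psi(t)|=1,\quad\psi(0)>0.$$
These are divided-difference coefficients, so $\psi$ annihilates all polynomials of degree at most $r$. For $1\le i\le r$, direct evaluation gives
$$\frac{|\psi(i^2)|}{\psi(0)}=\frac4{|i^2-2|}\cdot\frac{(r!)^2}{(r-i)!\,(r+i)!}\le\frac4{|i^2-2|},\qquad\frac{|\psi(2)|}{\psi(0)}=\prod_{i=2}^r\Big(1+\frac2{i^2-2}\Big).$$
Since $\sum_{i\ge2}(i^2-2)^{-1}\le1$, we get $1/\psi(0)\le1+8+\exp(2)<17$.

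Put $N=2r^2$, $d=N+1$ and $\theta=\min\{1/2,M/16\}$. The scores are $x_j=b_j+\xi_j$, where $b_j\in\{0,1\}$ and the $\xi_j$ are independent uniform variables on $(0,1)$, independent of $b$. The bits are drawn as follows.

- Under both laws, $b_1=0$ with probability $\theta$. If $b_1=1$, all bits equal 1.
- Under $Q$, the bits $b_2,\dots,b_d$ always equal 1.
- Under $P$, given $b_1=0$, draw $T\sim|\psi|$. A uniformly random set of $T$ of the bits $b_2,\dots,b_d$ equals 0, and the others equal 1.

Then $\chi^2(Q\|P)=\theta(1/\psi(0)-1)\le M$. Take $H=\{x_1\le1\}$, $Z_l=\{x_{l+1}\le1\}$ and $\phi=\mathbf 1_H\operatorname{sign}\psi(T)$.

Given $\xi$, an orthant is either impossible or requires a specified set of bits to vanish. Suppose that $j$ of those bits are among $b_2,\dots,b_d$. Its mass under $\phi P$ is then
$$\theta\sum_{t\in S}\psi(t)\frac{t(t-1)\cdots(t-j+1)}{N(N-1)\cdots(N-j+1)}.$$
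This is zero for $j\le r$. For $j>r$, its absolute value is at most $2^{-j}$, because $t\le N/2$. Hence $P(\phi)=0$ and $\|\phi P\|\le\varepsilon$. Lemma 3 with $\Lambda=1$ gives $R_d^+(\varepsilon,M)\ge\theta/(64r^2)$. This completes the proof of the theorem.

**Step 7: mixture targets.** For each of the two sources in the proof of Lemma 3, replace the target by $(1-\pi)Q$ plus $\pi$ times that source. The divergence decreases, and the sketches $(P,(1-\pi)Q+\pi P)$ remain valid in both cases. Each error changes by at most $\pi$. So every lower bound above persists, up to a factor 2, for a client whose share $\pi$ is at most half that bound. □

### B.3 PROOF OF THEOREM 2

**Step 1: upper bound.** We may assume $\varepsilon\le1$. The ratio $\omega=dQ/dP^k$ is bounded and $\beta$-Hölder, with constants that depend only on $c_0,c_1,L$.

Split $[0,1]$ into $J=\lceil\varepsilon^{-1/2}\rceil$ equal bins. Let $w$ be the $P^k$-average of $\omega$ on each bin, extended by constants outside $[0,1]$. The measures $wP^k$ and $Q$ agree on whole bins. Both $|w-\omega|$ and the jumps of $w$ are $O(J^{-\beta})$. Therefore
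$$\|wP^k-Q\|=O(J^{-1-\beta}),\qquad\|w\|_A=O(J^{1-\beta}).$$
Lemma 1 proves (a).

**Step 2: two federations.** Let $N$ be the largest even integer with $N^{1+\beta}\le1/(160\eta)$. Then $N\ge2$ and $N\ge\frac12(160\eta)^{-1/(1+\beta)}$. Put
$$s(v)=\sin(2\pi Nv),\qquad H=[0,1/2],\qquad a=N^{-\beta}/4,\qquad\gamma=N\varepsilon.$$
Since $\varepsilon\le\eta$, we have $\gamma\le a$.

The first federation has densities $1\pm as$. The second has densities $1\pm(a+\gamma\mathbf 1_H)s$. All four lie in $[1/2,3/2]$, and their increments are at most $4\pi a\min\{1,N|u-v|\}\le4|u-v|^\beta$. Both targets are uniform.

Corresponding client CDFs differ by at most $\gamma/(\pi N)\le\varepsilon$. So the laws of the first federation are valid sketches for both, and the rule returns the same weights in both.

**Step 3: alignment forces sensitivity.** Let $\mu_1,\mu_2$ be the normalized weighted client laws in the first federation. Write its pooled law as the convex combination $\mu=\lambda_1\mu_1+\lambda_2\mu_2$. Passing to the second federation multiplies the density of client $k$ by $1+\gamma\phi_k$, where
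$$\phi_{1,2}=\mathbf 1_H\frac{\pm s}{1\pm as}.$$
We have $Q(\phi_k)=-a\int_Hs^2/(1\pm as)\le-a/5$, and $\phi_k$ has total variation at most $4N$. Since $\|\mu_k-Q\|\le\eta$, integration by parts gives
$$\mu_k(\phi_k)\le-a/5+4N\eta\le-a/10.$$

The pooled mass of $H^c$ changes from $\mu(H^c)$ to
$$\frac{\mu(H^c)}{1+\gamma\sum_k\lambda_k\mu_k(\phi_k)}.$$
The increase is at least $(1/2-\eta)\gamma a/10\ge\gamma a/25$. So one of the federations has pooled error at least $\gamma a/50=N^{1-\beta}\varepsilon/200$, which is the stated bound.

Finally, for small $\varepsilon$, take $\eta=\varepsilon^{(1+\beta)/2}$. Either the worst-case client error exceeds $\eta$, or the pooled error, and hence the client error, is at least $c\eta$ in one of the two federations. □

### B.4 PROOF OF COROLLARY 1

Assume $\varepsilon'\le1$, since otherwise the claim is trivial. Put $\bar e=8\sqrt{(1+M)\varepsilon'}$. By (4) and Lemma 1, each weight satisfies
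$$\|w_kP^k-Q\|\le\bar e,\qquad\|w_k\|_A\le\bar e/\varepsilon'.$$
By (3) and Cauchy–Schwarz,
$$P^k(w_k^2)\le Q(w_k)+\bar e\|w_k\|_A\le\tfrac12(1+M)+\tfrac12P^k(w_k^2)+\bar e^2/\varepsilon'.$$
Thus $P^k(w_k^2)\le\sigma^2:=129(1+M)$.

Let $\widehat P^k$ be the empirical laws, and put $Z=\|\sum_k\pi_kw_k(\widehat P^k-P^k)\|$. Symmetrization and Doob's $L^2$ inequality, applied in sorted score order, give $\mathbb EZ\le4\sigma/\sqrt n$.

We use Talagrand's inequality for independent summands [Klein and Rio, 2005]. It concerns the supremum $Z$ of countably many absolute averages of independent centered terms, bounded by $b$ and with average variance at most $\sigma^2$. With probability at least $1-\exp(-t)$,
$$Z\le C\big(\mathbb EZ+\sigma\sqrt{t/n}+bt/n\big).$$
Taking $b=\bar e/\varepsilon'$ and $t=\log(2/\delta)$ gives $Z=O(\bar e)$.

Hence $\|\sum_k\pi_kw_k\widehat P^k-Q\|=O(\bar e)$. Normalizing a nonnegative measure at most doubles this distance, and Appendix A converts it to coverage error. For the last claim, apply Lemma 1 directly with $P'=\widehat P^k$. □

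### B.5 PROOF OF TECHNICAL LEMMAS

**B.5.1 Proof of Lemma 1.** By (1) and (3), every $w\in\mathcal W$ satisfies
$$\|wP'-Q\|\le\mathcal J(w)+\varepsilon,\qquad\mathcal J(w)\le\|wP-Q\|+2\varepsilon\|w\|_A+\varepsilon.$$
Near-optimality gives $\mathcal J(\widehat w)+\varepsilon\le e$, which proves the bounds on the norm and the imbalance.

The whole space is an orthant, so $|P'(\widehat w)-1|\le e$. If $e\le1/2$, then $\|P'_{\widehat w}-Q\|\le2e/(1-e)\le4e$. Otherwise, use $\operatorname{err}\le1$. □

**B.5.2 Proof of Lemma 2.** On $\{g\in\mathcal W:\|g\|_A\le B\}$, define
$$\mathcal L(g)=P(\Phi(g))-Q(g)+\eta\|g\|_A.$$
This is bounded below, and $\mathcal L(g)\le\mathcal L(0)$ implies $\|g\|_A\le D/\eta$. Let $L>0$ be a Lipschitz constant of $\Phi'$, and fix $t=\min\{\eta/L,\ B-D/\eta\}>0$.

Start from $g=0$. Whenever an orthant $O$ satisfies $|P(\Phi'(g)\mathbf 1_O)-Q(O)|>2\eta$, replace $g$ by $g\pm t\mathbf 1_O$, with the sign opposite to the discrepancy. The new function stays in the domain, and $\mathcal L$ falls by at least
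$$2\eta t-Lt^2/2-\eta t\ge\eta t/2.$$
The process therefore stops after finitely many steps, at a function with both required properties. □

**B.5.3 Proof of Lemma 3.** Put $\gamma=1/(2N\Lambda)$ and $P'=(1+\gamma\phi)P$. This is a probability measure with $\|P'-P\|\le\varepsilon$. Since $\phi\ge0$ $Q$-almost surely, $\chi^2(Q\|P')\le\chi^2(Q\|P)$. Thus the sketches $(P,Q)$ are valid for both sources, and a rule returns the same $w$ for both.

Suppose both errors are at most $\eta=\theta/(32N\Lambda)=\gamma\theta/16$, and write $\mu=P_w$. Each $Z_l$ is a $Q$-null marginal interval, so $|\mu(Z_l)|\le2\eta$.

The function $\phi-\mathbf 1_H$ is supported on $\bigcup_lZ_l$ and is bounded by $2\Lambda$. For $w\ge0$, it follows that
$$\mu(\phi)\ge\mu(H)-4N\Lambda\eta\ge\theta-\theta/32-\theta/8\ge0.8\,\theta.$$
If $\phi=\mathbf 1_H-2\sum_l\mathbf 1_{Z_l}$, the same inequality holds for signed $w$ by linearity.

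Because $\phi$ vanishes outside $H$, we have $P'_w(H^c)=\mu(H^c)/(1+\gamma\mu(\phi))$. Also $\mu(H^c)\ge1/2-1/64>0.48$ and $\gamma\theta\le1/4$. Hence
$$P_w(H^c)-P'_w(H^c)\ge0.48\cdot\frac{0.8\gamma\theta}{1+0.8\gamma\theta}\ge0.32\,\gamma\theta>2\eta.$$
But both terms are within $\eta$ of $Q(H^c)$, which is a contradiction. □
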